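# Covariance Matrix Estimators That Improve Every Single-Constraint Minimum-Variance Portfolio under Normal Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

For independent normal returns with $d\ge4$ assets and $n\ge d+2$ observations, we construct a covariance matrix estimator whose minimum-variance portfolio has a strictly smaller expected out-of-sample variance than that of the sample covariance matrix. This holds for every true covariance matrix $\Sigma$ and simultaneously for every constraint of the form $b'v=1$. The estimator depends neither on $b$ nor on a reference portfolio, and it can be chosen rotation-equivariant. It adds to the inverse sample covariance matrix a multiple of its averaged inverses on $k$-dimensional subspaces. For $k\le d-9$ we give an explicit multiple, which is asymptotically the largest possible as $d-k,\,n-d\to\infty$. If $n,d\to\infty$ with $n/d\to q\in(1,\infty)$, the variance inflation for a random constraint $b\sim\mathcal N_d(\mathbf 0,\Sigma)$ falls from $q/(q-1)$ to at most $\{2q/(2q-1)\}^2<4$, uniformly in $\Sigma$. On the reciprocal scale, this is at least three quarters of the largest improvement that any function of the sample covariance matrix can guarantee.

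**JEL classification:** C13, G11.

**Keywords:** Covariance matrix estimation, Minimum-variance portfolio, Nonlinear shrinkage, Random subspaces, Small-sample dominance.

## 1 Motivation

A covariance matrix is usually estimated once and then put to many uses. Several of these amount to minimizing $v'\Sigma v$ subject to $b'v=1$. The choice $b=\mathbf 1$ gives the global minimum-variance portfolio (MVP). A vector of return forecasts gives the mean-variance efficient portfolios in the presence of a risk-free asset. A coordinate vector gives the best hedge of one asset by the others. Is there one estimator that is better than the sample covariance matrix for all these uses, whatever $\Sigma$ may be?

Frahm and Memmel (2010) prove that the traditional estimator of the global MVP is dominated in small samples by shrinking its weights towards a reference portfolio. The regression counterpart goes back to Stein (1960) and Baranchik (1973); see also Takada (1979) and Dicker (2011). Bodnar et al. (2018, 2022) optimize such rules in large asset universes. All of these rules are built for one given constraint. Frahm and Memmel do express their rule through a covariance matrix estimator, but that estimator depends on the constraint.

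The other main approach shrinks the covariance matrix itself (Ledoit and Wolf, 2003, 2017). Its portfolio guarantees are asymptotic, and Frahm and Memmel (2010, Section 3.3) point out that it comes without a small-sample dominance result. The classical small-sample results (James and Stein, 1961; Efron and Morris, 1976; Takemura, 1984) concern matrix losses. These need not rank estimators as an investor would (Bongiorno and Challet, 2021).

We answer the question affirmatively for independent normal returns with $d\ge4$ and $n\ge d+2$. There are three main findings:

- (i) one estimator dominates for *all constraint vectors* in *small samples*,
- (ii) the largest amount of shrinkage that its construction permits is identified asymptotically, and
- (iii) its gain *persists* in large asset universes without a good reference portfolio.

**ad i.** Theorems 1 and 2 place no restriction on $\Sigma$ or $b$. One version of the estimator keeps the sample eigenvectors and transforms the eigenvalues, so it is a nonlinear shrinkage estimator. To our knowledge, it is the first such estimator proved to dominate for the portfolio variance in small samples. For $n\ge d+4$, four assets are also necessary (Theorem 3).

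**ad ii.** We give a sufficient and a necessary bound on the shrinkage constant. Their ratio tends to one as $d-k$ and $n-d$ grow, where $k$ is the dimension of the subspaces used.

**ad iii.** For $n/d\to q\in(1,\infty)$, a fixed share of the estimation risk is removed for a typical constraint under every $\Sigma$. The same holds for every constraint in factor models with $o(d)$ factors and well-conditioned residuals (Theorem 4). Theorem 5 limits what any covariance matrix estimator can guarantee.

The averaged subspace inverse is due to Marzetta et al. (2011), who use it for singular sample covariance matrices. Related averages appear in Takemura (1984) and, for portfolios, in Shen and Wang (2017). Additive corrections of the inverse go back to Efron and Morris (1976), and adaptive averaging over shrinkage targets to George (1986).

For a single subspace and a fixed constraint, our portfolio is a rule of the Baranchik type. The difficulty lies in the averaging. An average of inverse covariance matrices combines portfolios with weights that depend on the data, so Jensen's inequality does not preserve dominance. We use five identities of the Stein–Haff type (Haff, 1979) that take these weights into account.

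## 2 Preliminaries

### 2.1 Notation and Assumptions

We observe excess returns $R_1,\dots,R_n$ on $d\ge 2$ assets and assume throughout:

- **A1.** $R_t\sim\mathcal N_d(\mu,\Sigma)$, with unknown $\mu$ and unknown positive-definite $\Sigma$.
- **A2.** $R_1,\dots,R_n$ are independent.
- **A3.** $n\ge d+2$.

Put $m=n-1$ and $S=\sum_t(R_t-\bar R)(R_t-\bar R)'$. Then $S$ has the Wishart distribution $W_d(\Sigma,m)$, and $\hat\Sigma=S/n$ is the sample covariance matrix. A *covariance matrix estimator* is a positive-definite measurable function $\tilde\Sigma$ of $S$.

For a subspace $V\subseteq\mathbb R^d$ with basis matrix $\Phi$, define
$$Q_V=\Phi(\Phi'S\Phi)^{-1}\Phi',\qquad Q_V^\Sigma=\Phi(\Phi'\Sigma\Phi)^{-1}\Phi'.$$
These matrices do not depend on the basis. Since $Q_VS$ is the $S$-orthogonal projection onto $V$, we have $0\preceq Q_V\preceq S^{-1}$, and $Q_VSQ_{V_1}=Q_V$ whenever $V\subseteq V_1$.

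We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the coordinate vectors.

### 2.2 Out-of-Sample Variance

For $b\ne\mathbf 0$, the smallest variance subject to $b'v=1$ is $\sigma^2=1/(b'\Sigma^{-1}b)$. An estimator $\tilde\Sigma$ leads to the portfolio and the *variance ratio*
$$\tilde w=\frac{\tilde\Sigma^{-1}b}{b'\tilde\Sigma^{-1}b},\qquad \rho=\frac{\tilde w'\Sigma\tilde w}{\sigma^2}.$$
Thus $\rho-1$ is the relative loss of Frahm and Memmel (2010). As in their work, out-of-sample variance means the variance given the chosen weights, and estimators are compared by its expectation. For $\tilde\Sigma=\hat\Sigma$ we write $\hat w_T$ and $\rho_T$.

We call $\tilde\Sigma$ *universally dominant* if $\mathrm E(\rho)<\mathrm E(\rho_T)$ for every $\Sigma$ and every $b\neq\mathbf 0$.

### 2.3 Known Results

**Lemma 1** (Muirhead, 1982, Section 3.2; von Rosen, 1988; Frahm and Memmel, 2010)

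- **P1.** *If $\dim V=k$ and $V$ is not orthogonal to $b$, then $b'Q^\Sigma_Vb/b'Q_Vb\sim\chi^2_{n-k}$.*
- **P2.** *$\rho_T\sim1+\chi^2_{d-1}/\chi^2_{n-d+1}$ with independent numerator and denominator. Hence $\mathrm E(\rho_T)=(n-2)/(n-d-1)$.*
- **P3.** *Let $W\sim W_k(I_k,m)$. If $m\ge k+2$, then $\mathrm E(W^{-1})=I_k/(m-k-1)$. If $m\ge k+4$, then*
$$\mathrm E(\operatorname{tr}W^{-2})=\frac{k(m-1)}{(m-k)(m-k-1)(m-k-3)}.$$

## 3 The Universally Dominant Estimators

### 3.1 Small-Sample Properties

Fix a probability distribution $\nu$ on the $k$-dimensional subspaces of $\mathbb R^d$ and a constant $\omega>0$. Define $\hat\Sigma_\nu$ by
$$\hat\Sigma_\nu^{-1}=n\left\{S^{-1}+\omega\int Q_V\,\nu(dV)\right\},\tag{1}$$
and denote its portfolio and variance ratio by $\hat w_\nu$ and $\rho_\nu$.

The portfolio $\hat w_\nu$ is a convex combination of $\hat w_T$ and the sample MVPs of the subspaces. The latter receive the total weight
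$$\psi=1-\frac{b'\hat\Sigma^{-1}b}{b'\hat\Sigma_\nu^{-1}b}\in[0,1).$$

Call $\nu$ *spanning* if no $b\ne\mathbf 0$ is orthogonal to $\nu$-almost all subspaces. In that case $\psi>0$ for every $b$. There are three natural examples.

- For the uniform distribution on all $k$-dimensional subspaces, $\hat\Sigma_\nu$ is rotation-equivariant and changes only the eigenvalues of $\hat\Sigma$.
- For the uniform distribution on coordinate subspaces, (1) averages over all subsets of $k$ assets.
- Any finite list of $k$-dimensional subspaces that together span $\mathbb R^d$ can be used. If the list is drawn independently of the returns, the results hold conditionally on it. Hence they remain exact when the integral is evaluated by simulation.

**Theorem 1**

*Suppose that $1\le k\le d-9$ and*
$$0<\omega\le\bar\omega:=\frac{2(d-k-8)(n-k)}{(n-d+7)^2}.$$
*Then for every $\nu$, every $\Sigma$, and every $b\ne\mathbf 0$,*
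$$\mathrm E(\rho_\nu)\le\mathrm E\{(1-\psi^2)\rho_T\}.\tag{2}$$
*In particular, $\hat\Sigma_\nu$ is universally dominant if $\nu$ is spanning.*

Proof: See the appendix.

Inequality (2) measures the gain by the shrinkage weight $\psi$, which is observable. The next theorem covers smaller asset universes and shows that $\bar\omega$ cannot be raised by much.

**Theorem 2**

*Suppose that $1\le k\le d-3$.*

*(i) There is an $\omega_0>0$, depending only on $n$, $d$, and $k$, such that the conclusions of Theorem 1 hold for $0<\omega\le\omega_0$.*

*(ii) If*
$$\omega>\omega^*:=\frac{2(d-k-2)(n-k-2)}{(n-d-1)(n-d+2)},$$
*then for every $\nu$ there are $\Sigma$ and $b$ with $\mathrm E(\rho_\nu)>\mathrm E(\rho_T)$.*

Proof: See the appendix.

Note that $\bar\omega/\omega^*\to1$ as $d-k\to\infty$ and $n-d\to\infty$. For $(n,d,k)=(200,100,50)$ the two constants are $1.10$ and $1.41$. For $(1000,500,250)$ they are $1.41$ and $1.48$.

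**Theorem 3**

*Let $n\ge d+4$. A universally dominant covariance matrix estimator exists if and only if $d\ge4$. In that case it can be chosen rotation-equivariant.*

Proof: See the appendix.

The "only if" part is the classical admissibility phenomenon in one and two dimensions (Stein, 1960; James and Stein, 1961). A short proof is included for completeness.

### 3.2 Large-Sample Properties

From now on take $k=\lfloor d/2\rfloor$ and $\omega=\bar\omega$, and let $n,d\to\infty$ with $n/d\to q\in(1,\infty)$. Then $\mathrm E(\rho_T)\to q/(q-1)$. Our bound on the gain depends on
$$\pi=\int\frac{b'Q_V^\Sigma b}{b'\Sigma^{-1}b}\,\nu(dV)\in[0,1].$$
This is the average ratio of the minimum variance in the whole universe to the minimum variance within a subspace.

**Theorem 4**

*(i) Uniformly in $\Sigma$, $b$, and $\nu$,*
$$\mathrm E(\rho_\nu)\le\frac q{q-1}\left\{1-\left(\frac{\pi}{q-1+\pi}\right)^2\right\}+o(1).$$

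*(ii) If $b\sim\mathcal N_d(\mathbf 0,\Sigma)$, then $\pi\to1/2$ in probability, uniformly in $\Sigma$ and $\nu$.*

*(iii) Let $\nu$ be uniform on all $k$-dimensional subspaces, and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$. Then for every $b\neq\mathbf 0$ and every integer $0\le f<k$,*
$$\pi\ge\frac{k-f}{d-f}\cdot\frac{\lambda_d}{\lambda_{f+1}}.$$

Proof: See the appendix.

Consider a market with $f=o(d)$ factors of arbitrary strength, whose residual covariance matrix has condition number at most $r$. Part (iii) gives $\pi\ge1/(2r)-o(1)$ for every constraint, including $b=\mathbf 1$. In such a market the equally weighted portfolio can have a relative loss of order $d$. The asymptotic gain of the Frahm–Memmel estimator tends to zero as the relative loss of its reference portfolio grows, whereas the gain in Theorem 4 does not.

## 4 Guaranteed vs. Attainable Improvement

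How much more could another covariance matrix estimator guarantee? We average over $b\sim\mathcal N_d(\mathbf 0,\Sigma)$, drawn independently of the returns. After standardizing the assets, this makes all directions of the optimal portfolio equally likely. Let
$$\mathcal R(\tilde\Sigma)=\sup_\Sigma\mathrm E(\rho),$$
where the expectation includes $b$. Theorem 4 implies
$$\limsup\mathcal R(\hat\Sigma_\nu)\le\left(\frac{2q}{2q-1}\right)^2=\left(1-\frac1q+\frac1{4q^2}\right)^{-1}.\tag{3}$$

**Theorem 5**

*Let $n,d\to\infty$ with $n/d\to q\in(1,\infty)$. Every sequence of covariance matrix estimators, dominant or not, satisfies*
$$\liminf\mathcal R(\tilde\Sigma)\ge\left(1-\frac1q+\frac1{3q^2}\right)^{-1}.$$

Proof: See the appendix.

For the sample covariance matrix, $1/\mathcal R\to1-1/q$. Our estimator raises this limit by at least $1/(4q^2)$, and no estimator raises it by more than $1/(3q^2)$. Table 1 gives some values.

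| $q$ | 2 | 1.5 | 1.25 | 1.1 | $q\downarrow1$ |
|---|---|---|---|---|---|
| Sample covariance matrix | 2.00 | 3.00 | 5.00 | 11.00 | $\infty$ |
| Upper bound (3) | 1.78 | 2.25 | 2.78 | 3.36 | 4 |
| Lower bound for all estimators | 1.71 | 2.08 | 2.42 | 2.73 | 3 |

Table 1: Limiting values of, and bounds on, the worst-case average variance ratio $\mathcal R$.

## 5 Conclusion

For independent normal returns with $d\ge4$ and $n\ge d+2$, one covariance matrix estimator improves all minimum-variance portfolios with a single linear constraint. It needs no knowledge of that constraint or of $\Sigma$. In large asset universes, its worst-case gain for a typical constraint is at least three quarters of the attainable one, in the sense of Section 4.

The exact small-sample threshold for $\omega$ remains open. Several simultaneous constraints, short-selling restrictions, and non-normal returns are not covered.

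## Appendix

The substitution $S\to\Sigma^{-1/2}S\Sigma^{-1/2}$, $b\to\Sigma^{-1/2}b$, $V\to\Sigma^{1/2}V$ leaves $\rho_T$, $\rho_\nu$, $\psi$, and $\pi$ unchanged. So does rescaling $b$. Unless stated otherwise, we therefore take $\Sigma=I_d$, $\|b\|=1$, and $S=Z'Z$ for a standard normal $m\times d$ matrix $Z$.

Subspaces orthogonal to $b$ do not affect $\hat w_\nu$ and are discarded. The remaining mass of $\nu$ is at most one. We assume it is positive, since otherwise $\psi=0$ and $\hat w_\nu=\hat w_T$.

Put $\ell=n-d\ge2$, $j=d-k$, and $N=n-k=\ell+j$. Define
$$\alpha=b'S^{-1}b,\quad\eta_V=b'Q_Vb,\quad\eta=\omega\int\eta_V\,d\nu,\quad\kappa_V=\frac{\eta_V}\alpha\le1,\quad K=\frac\eta\alpha\le\omega.$$
Then $\psi=K/(1+K)$. Set $\varphi=1-\psi$ and $\theta=\sqrt{\omega\varphi\psi}=\psi\sqrt{\omega/K}$.

The vectors $x=S^{-1}b/\sqrt\alpha$ and $x_V=Q_Vb/\sqrt{\eta_V}$ satisfy
$$x'Sx=x_V'Sx_V=1,\quad x'Sx_V=\sqrt{\kappa_V},\quad Q_VSx=\sqrt{\kappa_V}\,x_V,\quad Q_VSx_V=x_V.\tag{4}$$
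With the random probability measure $p(dV)=\omega\eta_V\,\nu(dV)/\eta$, let
$$y=\sqrt{K/\omega}\int\frac{x_V}{\sqrt{\kappa_V}}\,dp,\qquad z=\int\sqrt{\kappa_V}\,x_V\,dp,\qquad M=\int x_Vx_V'\,dp.$$
We need the scalars
$$A=\|x\|^2,\quad B=\operatorname{tr}M,\quad C=\sqrt{\omega/K}\,x'y,\quad c=x'z,$$
$$T=\operatorname{tr}S^{-1},\quad U=\int\operatorname{tr}Q_V\,dp,\quad g_1=\operatorname{tr}(MSM),\quad g_2=\int\operatorname{tr}(Q_VSM)\,dp.$$
They obey
$$\|y\|^2,\|z\|^2\le B,\quad|c|\le\sqrt{AB},\quad\psi C=\theta x'y,\quad0\le g_1\le B,\quad|g_2|\le\frac{B+U}2.\tag{5}$$
The bounds on $y$, $z$, and $c$ follow from the Cauchy–Schwarz inequality and $\int\kappa_V^{-1}dp\le\omega/K$. The bound on $g_1$ follows from $\operatorname{tr}(SM)=1$. For $g_2$, note that $v'Sv=1$ implies $\|Q_VSv\|^2\le\|Q_V\|\,v'SQ_VSv\le\operatorname{tr}Q_V$.

Finally, define the weighted expectation
$$\langle Y\rangle=\frac{\mathrm E\{\eta(\alpha+\eta)^{-2}Y\}}{\mathrm E\{\eta(\alpha+\eta)^{-2}\}}.$$
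Since $\hat w_\nu=(\sqrt\alpha\,x+\sqrt{\omega\eta}\,y)/(\alpha+\eta)$ and $\rho_T=A/\alpha$,
$$(1-\psi^2)\rho_T-\rho_\nu=\frac{\eta}{(\alpha+\eta)^2}\left(2A-2C-\omega\|y\|^2\right).\tag{6}$$
Hence (2) follows from
$$2\langle A-C\rangle\ge\omega\langle B\rangle.\tag{7}$$

### Lemma 2

*For every $\omega>0$ and $1\le k<d$, all terms below are integrable, and*
$$d=\langle(\ell-2)T+4\varphi A+(4\psi-2)B\rangle,\tag{8}$$
$$1=\langle(\ell-1+4\varphi)A-T+(4\psi-2)c\rangle,\tag{9}$$
$$k=\langle(N-2)U+4\varphi c+4\psi g_2-2B\rangle,\tag{10}$$
$$1=\langle(N-3)B-U+4\varphi c+4\psi g_1\rangle,\tag{11}$$
$$1=\langle(\ell-2+4\varphi)C-U-B+4\theta z'y\rangle.\tag{12}$$

Proof: Let $F(S)>0$ be a scalar function, $G$ the symmetric gradient of $\log F$ with respect to $S$, and $H(S)$ a $d\times d$ matrix function. Gaussian integration by parts for the vector field $FZH$ gives
$$\mathrm E\{F\operatorname{tr}(SH)\}=\mathrm E\big[F\{\operatorname{div}(ZH)+2\operatorname{tr}(GSH)\}\big].\tag{13}$$
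We justify its use at the end of the proof.

Let $\zeta_t'$ be row $t$ of $Z$. Then $\partial Q_V/\partial Z_{ti}=-Q_V(e_i\zeta_t'+\zeta_te_i')Q_V$. Summing over $t$ and $i$ yields
$$\operatorname{div}(ZQ_V)=(m-\dim V-1)\operatorname{tr}Q_V.$$

Next let $V\subseteq V_1$, $a=Q_{V_1}b$, and $v=Q_Vb$. Using $Q_{V_1}Sa=a$, $Q_VSa=v$, and $a'Sv=\eta_V$, the same differentiation gives
$$\operatorname{div}(Zav')=(m-\dim V_1-1)a'v-\eta_V\operatorname{tr}Q_V-\|v\|^2.$$
Since $\nabla_Z\eta_V=-2Zvv'$, the matrix $H=av'/\eta_V$ satisfies
$$\operatorname{div}(ZH)=(m-\dim V_1-1)\operatorname{tr}H+\|x_V\|^2-\operatorname{tr}Q_V.$$
These formulas also apply when $V_1$, or both subspaces, equal $\mathbb R^d$.

Now take $F=\omega\eta_V/(\alpha+\eta)^2$, for which
$$G=2\varphi xx'+2\psi M-x_Vx_V'.$$
Apply (13) successively with
$$H=S^{-1},\qquad xx',\qquad Q_V,\qquad x_Vx_V',\qquad xx_V'/\sqrt{\kappa_V}.$$
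The values of $\operatorname{tr}(SH)$ are $d,1,k,1,1$. Evaluate $\operatorname{tr}(GSH)$ by (4), and integrate over $V$ using $F\,\nu(dV)=\eta(\alpha+\eta)^{-2}p(dV)$. This gives (8)–(12).

It remains to justify (13). We have $F\le\omega\kappa_V/\alpha$, and $\|x\|^2$, $\|x_V\|^2$, and $\operatorname{tr}Q_V$ are at most $T$. So every term is bounded by a constant times $(1+T)/\alpha$, uniformly in $V$. This bound is integrable. Indeed, $T/\alpha=\rho_T+\operatorname{tr}Q_{b^\perp}/\alpha$, the variable $1/\alpha\sim\chi^2_\ell$ is independent of $Q_{b^\perp}$, and P2 and P3 apply.

Multiply $F$ by $h(\varepsilon T)$, where $h$ is smooth, equals 1 on $[0,1]$, and vanishes on $[2,\infty)$. The resulting field is smooth, and it and its first derivatives grow at most polynomially. Integration by parts is therefore valid. The cutoff adds the term $-2F\varepsilon h'(\varepsilon T)\operatorname{tr}(S^{-1}H)$, whose absolute value is at most a constant times $(T/\alpha)\mathbb 1_{\{T\ge1/\varepsilon\}}$. Let $\varepsilon\to0$ and use dominated convergence. Q.E.D.

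Two consequences will be used repeatedly. Adding $\ell-2$ times (9) to (8) eliminates $T$:
$$n-2=\big\langle(\ell-1)(\ell+2-4\psi)A+(4\psi-2)\{(\ell-2)c+B\}\big\rangle.\tag{14}$$
Subtracting (11) from (12) eliminates $U$:
$$\langle(\ell+2-4\psi)C\rangle=\langle(N-2)B+4\varphi c+4\psi g_1-4\theta z'y\rangle.\tag{15}$$

### Proof of Theorem 1

Here $j\ge9$. By (5) and (10),
$$k\ge\langle(N-4)U+4\varphi c-(2+2\psi)B\rangle.$$
Adding $N-4$ times (11) gives
$$n-4\ge\big\langle\{(N-3)(N-4)-2-2\psi\}B+4(N-3)\varphi c+4(N-4)\psi g_1\big\rangle.$$
Comparison with (14) shows that
$$\begin{aligned}(\ell-1)\langle(\ell+2-4\psi)A\rangle\ge\big\langle&\{(N-3)(N-4)-6\}B+4(N-4)\psi g_1\\&+\{4(N-3)\varphi+2(\ell-2)(2\varphi-1)\}c\big\rangle.\end{aligned}$$
Subtract $\ell+1$ times (15) and use $\psi C=\theta x'y$. With $\Gamma=4(j-4)\varphi+2(\ell-2)(2\varphi-1)$, we obtain
$$\begin{aligned}(\ell+1)(\ell+2)\langle A-C\rangle\ge\big\langle&\{(N-2)(j-6)-4\}B+4(j-5)\psi g_1\\&+[2(\ell+2)A+\Gamma c]\\&+[4(\ell-1)\psi A-4(\ell+1)\theta x'y]\\&+[4(\ell+1)\theta z'y]\big\rangle.\end{aligned}$$

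The term with $g_1$ is nonnegative. We bound the three brackets pointwise by (5), completing a square in the first two. Since $|\Gamma|\le2(2j+\ell-10)$, $\theta^2\le\omega\psi$, and $\theta\le\sqrt\omega/2$,
$$2(\ell+2)A+\Gamma c\ge-\frac{(2j+\ell-10)^2}{2(\ell+2)}B,$$
$$4(\ell-1)\psi A-4(\ell+1)\theta x'y\ge-\frac{(\ell+1)^2}{\ell-1}\,\omega B\ge-(\ell+7)\,\omega B,$$
$$4(\ell+1)\theta z'y\ge-2(\ell+1)\sqrt\omega\,B\ge-(\ell+1)(1+\omega)B.$$
Therefore
$$(\ell+1)(\ell+2)\langle2A-2C-\omega B\rangle\ge\{2\Lambda-\omega(\ell^2+7\ell+18)\}\langle B\rangle,$$
where
$$\Lambda=(N-2)(j-6)-\ell-5-\frac{(2j+\ell-10)^2}{2(\ell+2)}.$$

Direct expansion gives
$$(\ell+2)\Lambda-\ell(j-8)N=4(j-9)+\ell^2/2+3\ell>0,$$
$$\ell(\ell+7)^2-(\ell+2)(\ell^2+7\ell+18)=5\ell^2+17\ell-36>0.$$
Thus $2\Lambda/(\ell^2+7\ell+18)\ge2(j-8)N/(\ell+7)^2=\bar\omega$. This proves (7), and hence (2). If $\nu$ is spanning, then $\psi>0$ almost surely and the dominance is strict. Q.E.D.

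### Lemma 3

*For every $\omega>0$ and $1\le k<d$, we have $\langle c/\varphi^2\rangle\ge0$.*

Proof: Let $\hat w_V=Q_Vb/\eta_V$. The quantity in question is a positive multiple of $\int\mathrm E(\kappa_V^2\,\hat w_T'\hat w_V)\,d\nu$, so it suffices to consider one subspace.

Put $V_0=V\cap b^\perp$ and choose $v\in b^\perp$ with $b+v\in V$. Condition on the restriction of $Z$ to $b^\perp$. Let $V_1$ be the $S$-orthogonal complement of $V_0$ in $b^\perp$. Then
$$\hat w_T=b+u_0+u_1,\qquad\hat w_V=b+u_0+t,$$
where
$$u_0=-Q_{V_0}Sb,\qquad u_1=-Q_{V_1}Sb,\qquad t=v-Q_{V_0}Sv\in V_1.$$

Under the conditioning, $t$ is fixed. By normal regression theory, $u_0$, $u_1$, and $\alpha$ are independent, with $u_i\sim\mathcal N_d(\mathbf 0,Q_{V_i})$. Moreover,
$$\kappa_V=\{1+\alpha(u_1-t)'S(u_1-t)\}^{-1}.$$
Conditioning on $\alpha$ as well, we find
$$\mathrm E(\kappa_V^2\,\hat w_T'\hat w_V)=(1+\operatorname{tr}Q_{V_0})\,\mathrm E(\kappa_V^2)+t'\,\mathrm E(\kappa_V^2u_1).$$
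In the inner product given by $S$, the vector $u_1$ is standard normal on $V_1$, and $\kappa_V$ decreases with its distance from $t$. By rotational symmetry about $t$, the vector $\mathrm E(\kappa_V^2u_1)$ is a multiple of $t$. Pairing $u_1$ with $-u_1$ shows that the multiple is nonnegative. Q.E.D.

### Proof of Theorem 2

Adding $N-2$ times (11) to (10) gives a second expression for $n-2$. Equate it with (14) and subtract $\ell-1$ times (15). The result is
$$\begin{aligned}(\ell-1)\langle(\ell+2-4\psi)(A-C)\rangle=\big\langle&\{(N-2)(j-2)-4\psi\}B\\&+\{4j\varphi+2(\ell-2)(2\varphi-1)\}c\\&+4\psi\{(j-1)g_1+g_2\}+4(\ell-1)\theta z'y\big\rangle.\end{aligned}\tag{16}$$

**(i)** Let $\omega\le1$, so that $K,\psi,\theta\le\omega$. In this part, the constants in $O(\cdot)$ depend only on $n$, $d$, and $k$. By (11), $\langle U\rangle=O(\langle A+B\rangle)$. Hence (5) and (16) imply
$$(\ell-1)(\ell+2)\langle A-C\rangle=(N-2)(j-2)\langle B\rangle+(4j+2\ell-4)\langle c/\varphi^2\rangle+O(\omega)\langle A+B\rangle.\tag{17}$$
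By (5) and (15), $\langle C\rangle\le\langle A\rangle/2+O(\langle B\rangle)$.

Suppose that (7) fails. The last inequality then gives $\langle A\rangle=O(\langle B\rangle)$. Now (17) and Lemma 3 yield $(N-2)(j-2)=O(\omega)$. Since $j\ge3$, this is impossible for $\omega$ below some positive $\omega_0(n,d,k)$.

**(ii)** First let $\nu$ be the point mass at $V=\operatorname{span}(e_1,\dots,e_k)$, and take $b=\varepsilon e_1+\sqrt{1-\varepsilon^2}\,e_d$. Write $\kappa=\kappa_V$. Then
$$y=x_V,\quad z=\sqrt\kappa\,x_V,\quad g_1=g_2=B,\quad K=\omega\kappa,\quad\theta\le\omega\sqrt\kappa.$$
Put $F_1=\eta_V^{3/2}\alpha^{-5/2}$. From (6) and (16), with constants independent of $\varepsilon$,
$$\mathrm E(\rho_T-\rho_\nu)=\omega(\omega^*-\omega)\,\varepsilon^2\,\mathrm E\frac{\|Q_Ve_1\|^2}{(\alpha+\eta)^2}+O\big(\mathrm E\{F_1(A+B)\}\big).\tag{18}$$
By Fatou's lemma, the first expectation on the right stays bounded away from zero as $\varepsilon\to0$.

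To bound the remainder, repeat the derivation of (14) with the weight $F_1\le1/\alpha$. Its logarithmic gradient is $\frac52xx'-\frac32x_Vx_V'$, so
$$(n-2)\,\mathrm E(F_1)=\mathrm E\big[F_1\{(\ell-1)(\ell+3)A-3(\ell-2)c-3B\}\big].$$
Together with $|c|\le\sqrt{AB}$, this gives $\mathrm E(F_1A)=O(\mathrm E\{F_1(1+B)\})$. Since $1/\alpha\le\operatorname{tr}S$,
$$\mathrm E\{F_1(1+B)\}\le\varepsilon^2\,\mathrm E\big\{\sqrt\kappa\,(\operatorname{tr}S)^2(\operatorname{tr}Q_V+\operatorname{tr}Q_V^2)\big\}.$$
The factor multiplying $\sqrt\kappa$ is integrable by P3, because $N\ge5$ and $\operatorname{tr}S$ is independent of $S/\operatorname{tr}S$. Also, $\kappa\to0$ almost surely. So the remainder in (18) is $o(\varepsilon^2)$, and (18) is negative for small $\varepsilon$.

Now let $\nu$ be arbitrary. By Fubini's theorem, there is a $j$-dimensional subspace $V_*$ that meets $\nu$-almost every $V$ only in $\mathbf 0$. Let $\Sigma^{1/2}$ act as $\delta I$ on $V_*$ and as the identity on $V_*^\perp$. As $\delta\to0$, the standardized subspaces $\Sigma^{1/2}V$ converge to $V_*^\perp$ for $\nu$-almost every $V$.

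Fix a standardized constraint vector for which the point mass at $V_*^\perp$ is worse than the traditional estimator. Since $Q_V\preceq S^{-1}$, the standardized portfolios converge almost surely to the portfolio of that point mass. Fatou's lemma gives $\mathrm E(\rho_\nu)>\mathrm E(\rho_T)$ for small $\delta$. Q.E.D.

### Proof of Theorem 3

For $d\ge4$, apply Theorem 2(i) with $k=1$ and uniform $\nu$.

Let $d\le3$ and $b=e_1$. Consider the models in which the last $d-1$ returns are standard normal, and the regression of the first return on them has coefficients $\beta\in\mathbb R^{d-1}$ and residual variance one. Write $\hat w_T=(1,-\hat\beta)$, and write a competing portfolio as $(1,-\hat\beta-g(S))$. If the competitor is never worse, then
$$\mathrm E_\beta\|g\|^2\le-2\,\mathrm E_\beta\{g'(\hat\beta-\beta)\}\quad\text{for all }\beta.$$
In particular, $\mathrm E_\beta\|g\|^2$ is bounded.

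The score for $\beta$ is $W(\hat\beta-\beta)$, where $W$ is the lower $(d-1)\times(d-1)$ block of $S$. Multiply the inequality by $h^2(\beta)$, with $h$ smooth and compactly supported, and integrate by parts in $\beta$. The Cauchy–Schwarz inequality gives
$$\int h^2\,\mathrm E_\beta\|g\|^2\,d\beta\le16\,\mathrm E\|W^{-1}\|^2\int\|\nabla h\|^2\,d\beta.$$
The expectation on the right is finite by P3, since $n\ge d+4$. In dimension one or two, the last integral can be made arbitrarily small while $h=1$ on the unit ball. Hence $g=\mathbf 0$ almost everywhere. Q.E.D.

### Proof of Theorem 4

**(i)** By P1,
$$\mathrm E|N\eta/\omega-\pi|\le\mathrm E|N/\chi_N^2-1|\to0,$$
and $\ell\alpha\to1$ in probability. Since $\bar\omega\ell/N\to1/(q-1)$, it follows that $K-\pi/(q-1)\to0$ in probability. Hence $\psi-\pi/(q-1+\pi)\to0$ in probability, uniformly in $\Sigma$, $b$, and $\nu$. By P2, $\rho_T\to q/(q-1)$ in $L^1$. Now apply (2).

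**(ii)** Return to the original coordinates and put $\Pi=\int\Sigma^{1/2}Q_V^\Sigma\Sigma^{1/2}d\nu$. This is an average of orthogonal projections of rank $k$. We have $\pi=\xi'\Pi\xi/\|\xi\|^2$ with $\xi=\Sigma^{-1/2}b$. For standard normal $\xi$, the numerator has mean $k$ and variance at most $2d$. The claim follows from Chebyshev's inequality.

**(iii)** Work in an eigenbasis of $\Sigma$. By invariance under sign changes, $\Pi$ is diagonal, with
$$\Pi_{ii}=\int\max_{v\in V,\,\|v\|=1}\frac{\lambda_iv_i^2}{v'\Sigma v}\,d\nu.$$
Restrict the maximum to vectors with $v_l=0$ for all $l\le f$, $l\ne i$. These are $f'\le f$ conditions. They define a uniformly distributed $(k-f')$-dimensional subspace of a $(d-f')$-dimensional coordinate space containing $e_i$.

On this subspace, $v'\Sigma v\le\max\{\lambda_i,\lambda_{f+1}\}$ for unit vectors $v$, and the maximum of $v_i^2$ has mean $(k-f')/(d-f')\ge(k-f)/(d-f)$. Thus every $\Pi_{ii}$ satisfies the asserted bound, and so does $\pi$. Q.E.D.

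### Proof of Theorem 5

Put $r_q=1-1/q+1/(3q^2)$. By Jensen's inequality, it suffices to show that $\limsup\inf_\Sigma\mathrm E(1/\rho)\le r_q$.

*Step 1: Reduction to a non-random matrix.* This is the Hunt–Stein argument (Kiefer, 1957), which James and Stein (1961) apply to covariance matrices. Write $\Sigma=LL'$, $S=LXX'L'$, and $b=L\xi$. Here $L$ and $X$ are lower triangular with positive diagonal, $XX'\sim W_d(I_d,m)$, and $\xi$ is standard normal. The matrix $D=(LX)'\tilde\Sigma^{-1}(LX)$ is a function of $LX$. With $Y=X'^{-1}DX^{-1}$,
$$\frac1\rho=1-\min_\lambda\frac{\|\xi-\lambda Y\xi\|^2}{\|\xi\|^2}\in[0,1].\tag{19}$$

The triangular group is solvable and hence amenable. So there is a sequence of distributions for $L$ along which the laws of $Lt$ and $L$ approach each other in total variation, for every group element $t$ (Bondar and Milnes, 1981). Along this sequence, the law of $(LX,X)$ approaches a product law in total variation. Consequently, for fixed $n$ and $d$, the value $\inf_\Sigma\mathrm E(1/\rho)$ is at most the supremum of the expectation of (19) over non-random positive-definite $D$. It remains to show that (19) is at most $r_q+o_p(1)$ for every sequence of such matrices.

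*Step 2: Concentration.* We use two standard facts about Gaussian matrices. First, $\|X\|^2/m=O_p(1)$. Second, each fixed moment of $m\|X^{-1}\|^2$ is eventually bounded (Halko et al., 2011, Section 10).

Scale $D$ so that its eigenvalues are $m\delta_1\ge\dots\ge m\delta_d$ with $\sum\delta_i^2=d$. Then $d/\operatorname{tr}Y^2=O_p(1)$. Moreover,
$$\mathrm E\{\exp(-s\|Y\xi\|^2)\mid Y\}\le(1+2s\operatorname{tr}Y^2)^{-1/2}\qquad(s>0).$$
It follows that $d/\|Y\xi\|^2=O_p(1)$. The minimizing $\lambda$ in (19) is therefore $O_p(1)$.

Since $\sum\delta_i^2=d$, some index $i\in[d^{1/2},d^{3/4}]$ satisfies $i\delta_i^2=O(d/\log d)$. Let $D_2$ be the spectral part of $D$ belonging to its $i$ largest eigenvalues. Write $D=D_1+D_2$ and, correspondingly, $Y=Y_1+Y_2$. Let $P$ project orthogonally onto the range of $Y_2$. Then
$$\|\xi-\lambda Y\xi\|\ge\|\xi-\lambda Y_1\xi\|-\|P\xi\|-|\lambda|\,\|PY_1\xi\|.$$
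Given $X$, the last two norms have second moments at most $i$ and $i\|Y_1\|^2$. Both norms are therefore $o_p(\sqrt d)$.

We have $\operatorname{tr}Y_1^2=O_p(d)$ and $\operatorname{tr}Y_1^4=O_p(d^{3/2})$. Hence $\xi'Y_1^a\xi=\operatorname{tr}Y_1^a+o_p(d)$ for $a=1,2$. The nonzero entries of $X$ are independent normal or $\chi$ variables, so they satisfy the Poincaré inequality with constant one. This gives
$$\operatorname{Var}(\operatorname{tr}Y_1^a)\le4a^2\,\mathrm E\{\|X^{-1}\|^2\operatorname{tr}Y_1^{2a}\}=O(\sqrt d),\qquad a=1,2.$$
Uniformly for $\lambda$ in bounded sets, we obtain
$$\|\xi-\lambda Y\xi\|^2\ge\mathrm E\|I_d-\lambda Y_1\|_F^2-o_p(d).\tag{20}$$

*Step 3: A quadratic minimization.* On symmetric matrices, the function $D\mapsto\mathrm E\|I_d-X'^{-1}DX^{-1}\|_F^2$ is convex and invariant under conjugation by diagonal sign matrices. To bound it from below, we may thus take $D$ diagonal. In that case
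$$X'^{-1}DX^{-1}=\sum_{l=1}^d a_l(m-l-1)Q_l$$
for some real $a_l$, where $Q_l$ is the matrix $Q_V$ formed from $XX'$ and $V=\operatorname{span}(e_1,\dots,e_l)$.

For $l\le l'$, block inversion and P3 show that the leading $l\times l$ block of $Q_{l'}$ has conditional mean, given $Q_l$, equal to $(m-l-1)/(m-l'-1)$ times that block of $Q_l$. Hence
$$(m-l-1)(m-l'-1)\,\mathrm E\operatorname{tr}(Q_lQ_{l'})=h_l:=\frac{l(m-1)(m-l-1)}{(m-l)(m-l-3)}.$$
With $s_l=a_l+\dots+a_d$, we get
$$\mathrm E\|I_d-X'^{-1}DX^{-1}\|_F^2=d-2\sum_ls_l+\sum_l(h_l-h_{l-1})s_l^2.$$
Uniformly in $l\le d$, we have $h_l-h_{l-1}=\{1+o(1)\}(1-l/m)^{-2}$. So the last display is at least
$$d-\{1+o(1)\}\sum_{l=1}^d(1-l/m)^2=d\,\{1-r_q+o(1)\}.$$
Together with (19) and (20), this gives $1/\rho\le r_q+o_p(1)$. Since $1/\rho\le1$, the bound passes to expectations. Q.E.D.
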